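# Exponential escape time of Adam from local minima under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Adam needs an exponentially long time to leave a local minimum even when the gradient noise is heavy-tailed, and we compute the exponent. Under such noise, stochastic gradient descent (SGD) escapes in polynomial time, and a Lévy-driven model has predicted the same for Adam. We analyze the Adam recursion itself, with momentum and in any dimension. For tail index $\alpha>1$, a small learning rate $\eta$, and $\delta=1-\beta_2\to0$, the logarithm of the mean exit time is asymptotic to $(\alpha-1)V_0\sqrt\delta\log(1/\delta)/\eta$. Here $V_0$ is a quasi-potential that charges a path only for the distance its coordinates travel uphill. We compute it for quadratic basins and determine which minima Adam prefers in the long run.

**Keywords:** Adam · Heavy-tailed noise · Large deviations · Flat minima

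## 1 Introduction

Adam (Kingma and Ba, 2015) is the usual optimizer for attention models, whose gradient noise has been reported to be heavy-tailed (Zhang et al., 2020). This raises a basic question: how long does Adam stay near a local minimum under such noise, and which feature of the minimum decides the answer?

For SGD, two theories are available. With Gaussian noise, Ibayashi and Imaizumi (2021) assign a *steepness* to each trajectory and express the exponential exit time through the least steepness of an escape. With heavy-tailed noise, one large gradient causes the escape, and the exit time is polynomial (Şimşekli et al., 2019; Nguyen et al., 2019).

For Adam, the existing escape analyses concern continuous-time models. Xie et al. (2022) use a diffusion model with Gaussian noise. Zhou et al. (2020) use a Lévy-driven model and obtain a polynomial exit time. To our knowledge, even the order of the exit time of the actual recursion under heavy-tailed noise has remained open.

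In this paper, we show that the steepness approach solves this problem, although the noise has no exponential moments. Our main result is

$$
\text{Theorem 1 (informal):}\qquad \text{Mean exit time}\approx\exp\Big[(\alpha-1)\frac{\sqrt{1-\beta_2}}{\eta}\log\Big(\frac1{1-\beta_2}\Big)V_0\Big].
$$

For a quadratic basin of depth $\Delta L$ and sharpness $\lambda_\sharp$ (Definition 2), we find $V_0=\sqrt{2\Delta L/\lambda_\sharp}$.

The mechanism is as follows. An outlier enters Adam's denominator at once, so it moves each coordinate by at most about $b=\eta/\sqrt\delta$. It then slows Adam down for about $1/\delta$ steps. To protect the gain for that long, it must have size about $1/\delta$. Such an outlier arrives within $1/\delta$ steps with probability about $\delta^{\alpha-1}$, and an escape needs $V_0/b$ of them.

Section 2 formulates the problem, and Section 3 develops the large deviation theory. Section 4 derives its consequences. Sections 5 and 6 discuss earlier work.

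## 2 Problem Formulation

**Notations.** $|\cdot|$ is the Euclidean norm. Squares, roots and quotients of vectors are coordinatewise. A path is a Lipschitz map from a compact interval to $\mathbb R^d$. Positive constants $c,C$ do not depend on $\eta$ or $\beta_2$.

### 2.1 Adam

Let $L:\mathbb R^d\to\mathbb R$ be smooth, and let $(\xi_k)$ be adapted to a filtration $(\mathcal F_k)$. Fix $\beta_1\in[0,1)$ and $\zeta>0$. Starting from $m_0=v_0=0$, Adam without bias correction is

$$
\begin{aligned}
g_k&=\nabla L(\theta_{k-1})+\xi_k,& m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,&\theta_k&=\theta_{k-1}-\eta\,\frac{m_k}{\sqrt{v_k}+\zeta}.
\end{aligned}\tag{1}
$$

With $\alpha$ the tail index in Assumption 1 below, put

$$
\delta=1-\beta_2,\quad \Lambda=\log\frac1\delta,\quad b=\frac\eta{\sqrt\delta},\quad \varepsilon=\frac b{(\alpha-1)\Lambda},\quad N=\Big\lceil\frac1{\varepsilon\delta}\Big\rceil .
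$$

Limits are taken in the regime

$$
\delta\to0,\qquad \eta\Lambda^3/\delta\to0. \tag{2}
$$

In this regime $\varepsilon\log N\to0$, and $\varepsilon\Lambda^p\to0$ for every $p$.

### 2.2 Mean Exit Time

Let $D$ be a bounded open set with $\partial D=\partial\bar D$.

**Definition 1 (Mean exit time).** The mean exit time is $\mathbb E[\tau]$, where $\tau=\min\{k:\theta_k\notin D\}$.

Only the values of $L$ near $\bar D$ matter, so we take $\nabla L$ to be bounded.

### 2.3 Setting and Basic Assumptions

**Assumption 1 (Heavy-tailed noise).** There are fixed constants $\alpha>1$ and $c_0,C_0,t_0>0$ with the following properties. Almost surely, the law of $\xi_k$ given $\mathcal F_{k-1}$ has mean zero and gives mass at most $C_0t^{-\alpha}$ to $\{|x|>t\}$ for all $t>0$. Moreover, one of these two conditions holds for all $k$:

- **(J) Joint tails.** This law dominates $c_0|x|^{-d-\alpha}dx$ on $\{|x|\ge t_0\}$.
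- **(I) Independent tails.** Its coordinates are independent, and the law of each dominates $c_0|x|^{-1-\alpha}dx$ on $\{|x|\ge t_0\}\subset\mathbb R$.

We write $\|\cdot\|$ for the $\ell^\infty$ norm in case (J) and the $\ell^1$ norm in case (I). Its dual norm is $\|\cdot\|_*$.

Rotation-invariant stable noise with $1<\alpha<2$ and multivariate Student noise satisfy (J). Independent symmetric stable coordinates satisfy (I). The noise may be asymmetric and may depend on the whole past.

Let $I(\theta)=\{i:\partial_iL(\theta)=0\}$.

**Assumption 2 (Tame landscape).** On some open set $\Omega\supset\bar D$:

- (a) The rows of $\nabla^2L(\theta)$ indexed by $I(\theta)$ are linearly independent.
- (b) $\Omega$ is a finite disjoint union of embedded $C^1$ submanifolds, called strata. Near a point of a stratum, all other strata have larger dimension. On each stratum $I(\theta)$ is constant, and the coordinates outside $I(\theta)$ define an immersion.

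This holds whenever $\nabla^2L\succ0$ on $\bar D$: take the sets $\{I(\theta)=I\}$ as strata. It also holds for analytic $L$ satisfying (a) whose restrictions to axis-parallel affine subspaces have isolated critical points. Indeed, one can stratify so that the coordinate projections have constant rank (van den Dries and Miller, 1996), and discrete fibers force full rank.

**Definition 2 (Sharpness).** The sharpness of a minimum with Hessian $H$ is $\lambda_\sharp=\max_{\|w\|\le1}w^\top Hw$.

Thus $\lambda_\sharp=\max_{s\in\{\pm1\}^d}s^\top Hs$ in case (J), and $\lambda_\sharp=\max_iH_{ii}$ in case (I).

## 3 Large Deviation Theory for Adam

**Definition 3 (Steepness).** For a path $\varphi$, let $\dot\varphi^\uparrow$ be its velocity with the strictly downhill coordinates removed:

$$
\dot\varphi^\uparrow_i=\dot\varphi_i\,\mathbf 1\{\dot\varphi_i\,\partial_iL(\varphi)\ge0\}.
$$

The steepness of $\varphi$ is $S(\varphi)=\int\|\dot\varphi^\uparrow_t\|\,dt$.

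Gradient flow lines have zero steepness. To state the probability estimates, we must also track Adam's memory of outliers. Let $C_1$ bound $\mathbb E[|g_k|\mid\mathcal F_{k-1}]$, and put

$$
\beta=\sqrt{\beta_2},\qquad Y_k=\sum_{j\le k}\beta^{k-j}|g_j|,\qquad Y_*=16C_1/\delta .
$$

A time $k$ is *relaxed* if $Y_k\le Y_*$. The initial time is relaxed. In Lemmas 1 and 2 we condition on the past at any relaxed stopping time and relabel that time as $0$. The bounds are uniform in this past and hold eventually in regime (2).

**Lemma 1.** For every path $\varphi$ and $\gamma>0$ there is $r_0>0$ such that, if $|\theta_0-\varphi_0|\le r_0$, the following event has probability at least $e^{-(S(\varphi)+\gamma)/\varepsilon}$. There is a relaxed $k\in[1,N]$ such that $\theta_0,\dots,\theta_k$ lie within $\gamma$ of the trace of $\varphi$, and $\theta_k$ lies within $\gamma$ of its endpoint.

**Definition 4 (Quasi-potential).** $V(x,y)$ is the infimum of $S(\varphi)$ over paths from $x$ to $y$.

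It satisfies the triangle inequality and $V(x,y)\le\|y-x\|$, so it is Lipschitz.

**Lemma 2.** Let $\theta_0\in D$.

(i) For fixed $x\in\bar D$ and $h,M,\gamma>0$,

$$
\mathbb P\big(V(x,\theta_k)-V(x,\theta_0)\ge h\text{ for some }k\le\min(\tau,MN)\big)\le e^{-(h-\gamma)/\varepsilon}.
$$

(ii) Let $\mathcal B$ be a neighborhood of the critical points of $L$ in $\bar D$. For all $n\ge N$,

$$
\mathbb P\big(\tau>n,\text{ and }\theta_k\notin\mathcal B\text{ at every relaxed }k\in[n/4,n]\big)\le5e^{-\delta n/16}.
$$

By Assumption 2(a), the critical points $\theta_1^*,\dots,\theta_K^*$ in $\bar D$ are nondegenerate and finite in number. Put

$$
V_{ij}=V(\theta_i^*,\theta_j^*),\qquad V_i=\min_{\theta\in\partial D}V(\theta_i^*,\theta).
$$

**Assumption 3 (Enclosing domain).** $K\ge1$, and $V_{ij}<V_i$ for all $i,j$.

By Lemma 3 below, this is automatic when the only critical point in $\bar D$ is a local minimum in $D$.

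Give the edge $i\to l$ the weight $V_{il}$. Let $\tilde W_j$ be the least weight of a spanning tree of $\{1,\dots,K\}$ directed toward $j$, and let $W_j=\tilde W_j-\min_l\tilde W_l$.

**Theorem 1 (Fundamental Theorem).** Suppose Assumptions 1–3 hold, and start (1) at any $\theta_i^*$. In regime (2),

$$
\lim\frac{\eta}{\sqrt\delta\,\log(1/\delta)}\log\mathbb E[\tau]=(\alpha-1)V_0,\qquad V_0:=\min_{1\le j\le K}(W_j+V_j).
$$

For a single minimum $\theta^*$, this reads $V_0=\min_{\theta\in\partial D}V(\theta^*,\theta)$.

The lemmas are proved in Appendix C and the theorem in Appendix D.

## 4 Mean Exit Time Analysis

### 4.1 Computation of the Quasi-potential

We first compare $V$ with the loss.

**Lemma 3.** Along any path, $\frac d{dt}L(\varphi_t)\le\|\nabla L(\varphi_t)\|_*\|\dot\varphi_t^\uparrow\|$ almost everywhere. If $\theta^*$ is a strict local minimum, then $V(\theta^*,\cdot)$ is bounded away from zero outside each neighborhood of $\theta^*$.

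*Proof.* The removed coordinates contribute negatively to $\nabla L\cdot\dot\varphi$, which gives the inequality. A path leaving the neighborhood crosses a small sphere on which $L\ge L(\theta^*)+c$. ∎

The analysis of Adam needs a finer comparison. Where $\partial_iL$ is almost zero, nothing resists the noise in coordinate $i$. We therefore replace $V$ by a proxy that ignores this coordinate there.

**Lemma 4 (Proxy potential).** Suppose Assumption 2 holds. Fix $x_0\in\bar D$, $\gamma>0$, and a neighborhood $\mathcal B$ of the critical points in $\bar D$. There are $U\in C_c^\infty(\mathbb R^d)$ and $\rho,c>0$ such that, on $\bar D$:

- $|U-V(x_0,\cdot)|\le\gamma$ and $\|\nabla U\|_*\le1$;
- $\partial_iU\,\partial_iL\ge0$, and $\partial_iU=0$ wherever $|\partial_iL|\le\rho$;
- $|\nabla U|\ge c$ outside $\mathcal B$.

The proof is in Appendix B.

### 4.2 Main Results

**Theorem 2 (Quadratic basin).** Suppose Assumption 1 holds. Let $H\succ0$ and $D=\{\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)<\Delta L\}$, and let $L-L(\theta^*)$ equal this quadratic form near $\bar D$. If $\theta_0=\theta^*$, then

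$$
\log\mathbb E[\tau]=(1+o(1))\,(\alpha-1)\frac{\sqrt\delta\log(1/\delta)}\eta\sqrt{\frac{2\Delta L}{\lambda_\sharp}} .
$$

*Proof.* Cauchy–Schwarz gives $\|\nabla L\|_*^2\le2\lambda_\sharp(L-L(\theta^*))$ on $\bar D$. By Lemma 3,

$$
V_0\ge\int_0^{\Delta L}(2\lambda_\sharp l)^{-1/2}\,dl=\sqrt{2\Delta L/\lambda_\sharp}.
$$

The segment in a maximizing direction of Definition 2 attains this value. Apply Theorem 1. ∎

**Theorem 3 (Selection of minima).** In the setting of Theorem 1, every $\theta_j^*$ with $W_j=0$ is a local minimum. For each neighborhood $\mathcal U$ of the set of these points there is $c>0$ such that, eventually,

$$
\mathbb E\big[\#\{k<\tau:\theta_k\notin\mathcal U\}\big]\le e^{-c/\varepsilon}\,\mathbb E[\tau].
$$

If $d=1$, the selected points are the critical points that minimize $\Phi(\theta)=\int_0^\theta\operatorname{sign}L'(z)\,dz$.

The proof is in Appendix D. In a one-dimensional double well, Adam therefore prefers the minimum that is farther from the top of the barrier, regardless of which well is deeper.

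## 5 Comparison with Existing Escape Analyses

| Study | Dynamics | Noise | Reported time scale |
|---|---|---|---|
| Ibayashi and Imaizumi (2021) | SGD | Gaussian | exponential in $1/\eta$ |
| Azizian et al. (2024, 2025) | SGD | sub-Gaussian | exponential in $1/\eta$ |
| Nguyen et al. (2019) | SGD | stable | polynomial |
| Wang et al. (2022) | clipped SGD | heavy-tailed | polynomial, with degree set by basin width |
| Xie et al. (2022) | diffusion model of Adam | Gaussian | exponential in $1/\eta$ |
| Zhou et al. (2020) | Lévy model of Adam | stable | polynomial |
| Theorem 1 | recursion (1) | heavy-tailed | $\exp[(\alpha-1+o(1))V_0\sqrt\delta\Lambda/\eta]$ |

**Comparison on exit time.** Theorem 1 implies that, for every fixed $\beta_2$ close enough to $1$, $\log\mathbb E[\tau]=\Theta(1/\eta)$ as $\eta\to0$. The polynomial law of the Lévy model therefore does not carry over to (1). In that model a jump is not damped by the denominator it creates. Under Assumption 1, SGD leaves $D$ with probability at least $c\eta^\alpha$ at each step, so the two algorithms are exponentially separated.

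**Effect of sharpness.** The steepness depends only on the signs of the partial derivatives of $L$. Replacing $L$ by $f\circ L$ with $f'>0$ leaves $V$ unchanged. Sharpness matters in Theorem 2 because it sets the width of a basin of given depth. In case (J), $\lambda_\sharp$ is a quadratic version of the box sharpness of Keskar et al. (2017).

**Scope.** The results are logarithmic asymptotics in fixed dimension and in regime (2). They do not determine prefactors or the exact exponent at a fixed $\beta_2$.

## 6 Related Work

**Large deviations for SGD.** The plan of passing from steepness to exit time is taken from Ibayashi and Imaizumi (2021). None of their theorems is used. Quasi-potentials, cycle decompositions and tree weights are due to Freidlin and Wentzell (2012). Azizian et al. (2024, 2025) developed them for discrete SGD, and Li (2026) compares exit behavior for momentum SGD.

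**Heavy tails.** The closest idea to our mechanism is that of Wang et al. (2022), who count the clipped jumps needed to cross a basin. Their count stays bounded. Ours diverges, and successive jumps interact through $v_k$. Exponential bounds without exponential moments are known for self-normalized sums (Shao, 1997).

**Adaptive methods and control.** The logarithmic bound on normalized gradients in Lemma 5 is standard; see Défossez et al. (2022). The role of $\ell^\infty$ geometry in sign-based methods appears in Balles et al. (2020). Appendix B follows the spirit of optimal control on stratified domains (Bressan and Hong, 2007).

## 7 Conclusion

Under heavy-tailed noise, Adam obeys an exponential escape law whose quasi-potential is an uphill distance. This quasi-potential determines both the mean exit time and the minima near which Adam spends its time.

## A Self-normalization Estimates

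We often suppress the coordinate index. Put

$$
G_k=\frac{\sqrt{v_k}+\zeta}{\sqrt\delta},\qquad y_k=\frac{g_k}{G_k},\qquad e_k=\log\frac{G_k}{\beta G_{k-1}} .
$$

Then $\theta_k-\theta_{k-1}=-b\,m_k/G_k$. From (1),

$$
G_k^2\ge\beta^2G_{k-1}^2+g_k^2,\qquad G_k\le G_{k-1}+|g_k|,\qquad 0\le G_k-\frac{\zeta}{\sqrt\delta}\le Y_k. \tag{3}
$$

In particular, $|y_k|\le1$ and $e_k\ge y_k^2/2$. We may assume $\zeta/\sqrt\delta\ge1$ and $e^{-\delta}\le\beta\le1-\delta/2$.

**Lemma 5.** Consider a window $(k_0,k_1]$ of length $n$, and let $R=1+\delta n+\log(1+Y_{k_1})$. With sums over the window, there are numbers $\kappa_{j,i}\in[0,1+C\delta]$ such that:

(a) Each step has length at most $Cb$, and $\sum|\theta_k-\theta_{k-1}|\le C(\eta/\delta)R$.

(b) $\theta_{k_1,i}-\theta_{k_0,i}=-b\sum_j\kappa_{j,i}y_{j,i}+O(b)$. For fixed $U\in C_c^\infty$,

$$
U(\theta_{k_1})-U(\theta_{k_0})=-b\sum_{j,i}\partial_iU(\theta_{j-1})\kappa_{j,i}y_{j,i}+O\big(b+b(\eta/\delta)R\big).
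$$

(c) In each coordinate, for any weights $a_j\in[0,1]$ and signs $s_j$,

$$
\sum a_j\kappa_js_jy_j\ge\sum a_j\min(s_jy_j,\Lambda^{-2})-C\Lambda^{-2}R .
$$

*Proof.* Telescoping and (3) give $\sum e_k\le R$. Hence $\sum|y_k|\le\sqrt{2nR}\le C\delta^{-1/2}R$. Also

$$
\frac{m_k}{G_k}=\sum_{j\le k}c_{jk}y_j,\qquad c_{jk}=(1-\beta_1)\beta_1^{k-j}\frac{G_j}{G_k}\le(1-\beta_1)\Big(\frac{\beta_1}\beta\Big)^{k-j}.
$$

Indices $j\le k_0$ contribute $O(b)$ to the total motion in the window. This proves (a). With $\kappa_j=\sum_{k=j}^{k_1}c_{jk}$, it also proves the bound on $\kappa_j$ and the first part of (b).

For the second part, expand $U$ at each step. The remainders sum to $O(b\sum|\theta_k-\theta_{k-1}|)$. Replacing $\nabla U(\theta_{k-1})$ by $\nabla U(\theta_{j-1})$ in the term containing $c_{jk}$ changes that gradient by $O(b(k-j))$. The total error from this replacement is $O(b^2\sum|y_j|)$.

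For (c), the bound $G_j/G_k\ge1-\sum_{l=j+1}^ke_l$ gives

$$
1-\kappa_j\le\beta_1^{k_1-j+1}+\sum_{l=j+1}^{k_1}\beta_1^{l-j}e_l .
$$

Thus $\sum(1-\kappa_j)_+\le CR$. With $\hat y=\min(sy,\Lambda^{-2})$, sum the inequality

$$
\kappa sy\ge\kappa\hat y\ge\hat y-\Lambda^{-2}(1-\kappa)_+-C\delta|y|. \qquad∎
$$

The next lemma identifies the rate. Fix $\gamma\in(0,1/2)$ and put

$$
\mu=(1-2\gamma)(\alpha-1)\Lambda,\qquad \bar G=\delta^{-(1-\gamma)},\qquad\psi(G)=\mu^2\log\min(G,2\bar G).
$$

Then $0\le\psi(G_k)\le C\Lambda^3$. The function $\psi$ compensates for outliers that are effective only because the denominator is still small.

**Lemma 6.** Fix $\rho>0$. In coordinate $i$, let $s=\operatorname{sign}\partial_iL(\theta_{k-1})$ and

$$
X_{k,i}=-\mu\min(sy_k,\Lambda^{-2})-\psi(G_k)+\psi(G_{k-1})+\frac{\rho\mu}{2G_{k-1}} .
$$

For small $\delta$, $\mathbb E[e^{X_{k,i}}\mid\mathcal F_{k-1}]\le1$ whenever $|\partial_iL(\theta_{k-1})|\ge\rho$.

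*Proof.* Take $s=1$, write $G=G_{k-1}$, $G'=G_k$, and drop the index $k$. Let $X'$ be $X_{k,i}$ without its last term. Since $G'\ge\beta G$,

$$
\psi(G)-\psi(G')\le\mu^2\delta\,\mathbf 1\{G\le3\bar G\}=o(\mu/G).
$$

Let $A=\{|g|\le G/(2\Lambda^2)\}$. On $A$ we have $|y|\le\Lambda^{-2}$ and $y=(1+o(1))g/G$, so

$$
e^{X'}-1\le-\mu g/G+o(1)\,\mu(1+|g|)/G .
$$

Since $G\ge\zeta\delta^{-1/2}$, the tail bound gives $\mathbb E[g\mathbf 1_A]\ge\rho-o(1)$ and $\mathbb P(A^c)\le C(\Lambda^2/G)^\alpha$. Therefore

$$
\mathbb E[(e^{X'}-1)\mathbf 1_A]\le-(\rho-o(1))\mu/G .
$$

We claim that $\mathbb E[e^{X'}\mathbf 1_{A^c}]=o(1/G)$.

- Suppose $G\le\bar G$. If $G'\ge2\bar G$, then $X'\le\mu-\mu^2\log2\le0$. Otherwise $X'\le\mu|y|-\mu^2y^2/2+\mu^2\delta\le1$. The claim follows from $\Lambda^{2\alpha}G^{1-\alpha}\to0$.
- Suppose $G>\bar G$. Then $X'\le\mu+1$, and $e^\mu\Lambda^{2\alpha}G^{1-\alpha}\le\Lambda^{2\alpha}\delta^{\gamma(\alpha-1)}\to0$.

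All these estimates are uniform in $G$. Hence $\mathbb E[e^{X'}]\le1-\rho\mu/(2G)\le e^{-\rho\mu/(2G)}$. ∎

## B Proof of Lemma 4

It suffices to obtain $|U-V(x_0,\cdot)|\le C\gamma$ for small $\gamma$. Choose $\rho_1>0$ with $\max_i|\partial_iL|\ge3\rho_1$ on $\bar D\setminus\mathcal B$. Put

$$
A=1+\sup\sum_i|\partial_iL|,\qquad\nu=\frac\gamma{4A},\qquad \tilde U=(1-\gamma)V(x_0,\cdot)+2\nu L,
$$

and $p_i=\nu\operatorname{sign}(\partial_iL)(|\partial_iL|-\rho_1)_+$. For $\rho<\rho_1$ define

$$
F_\rho(\theta,w)=p(\theta)\cdot w+\big\|\big(w_i\mathbf 1\{|\partial_iL(\theta)|>\rho,\ w_i\partial_iL(\theta)>0\}\big)_i\big\| .
$$

The *defect* of a path is $\int F_\rho(\varphi,\dot\varphi)\,dt$ minus the increment of $\tilde U$. Defects add under concatenation. Call a compact set *good* if, uniformly over paths in it, as $\rho\to0$:

- **(G1)** every defect is at least $-o(1)$;
- **(G2)** for each $r>0$, paths with endpoints at least $r$ apart eventually have defect at least some $c(r)>0$.

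**Step 1: goodness is local.** Suppose each point of a compact set is the center of a good closed ball. Take a finite subcover by their interiors, and take $r'\le r$ less than half its Lebesgue number. Cut a path whenever it has moved a distance $r'$ from the previous cut. Each complete piece has defect at least $c>0$, and the last piece has defect at least $-o(1)$. This gives (G1) and (G2).

**Step 2: paths with endpoints on a stratum.** Let $x$ lie in a stratum $\Sigma$, let $I=I(x)$, and let $B$ be a small closed ball around $x$. Let $w^+$ keep the coordinates of $w$ with $w_j\partial_jL(x)>0$ and set the others to zero. For small $\rho$ and $\theta\in B$,

$$
F_\rho(\theta,w)\ge(1-\tfrac32\nu A)\|w^+\|+\tfrac32\nu\,\nabla L(x)\cdot w. \tag{4}
$$

Indeed, $p_i=0$ on $B$ for $i\in I$. For $j\notin I$, the derivative $\partial_jL$ keeps its sign on $B$, exceeds $\rho$ in size, and $|p_j|\le\frac32\nu|\partial_jL(x)|$.

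Let $z,z'\in\Sigma\cap B$ and $\Delta=z'-z$. For $i\in I$, $\partial_iL$ vanishes at $z$ and $z'$, so it is $O(|\Delta|^2)$ on the segment between them. By Assumption 2(a) there is a bounded $u$ with $(\nabla^2L(x)u)_i=-\operatorname{sign}\Delta_i$ for $i\in I$. Translate the segment by $C|\Delta|^2u$, with $C$ large. Every moving coordinate in $I$ is then strictly downhill, so

$$
V(z,z')\le\|\Delta^+\|+C|\Delta|^2. \tag{5}
$$

The right side of (4) is convex and positively homogeneous in $w$. By Jensen's inequality and (5), every path in $B$ from $z$ to $z'$ has defect at least

$$
\begin{aligned}
&(\gamma-\tfrac32\nu A)\|\Delta^+\|-\tfrac\nu2\nabla L(x)\cdot\Delta-C\operatorname{diam}(B)|\Delta|\\
&\qquad\ge\tfrac\nu2\sum_{j\notin I}|\partial_jL(x)||\Delta_j|-C\operatorname{diam}(B)|\Delta| .
\end{aligned}
$$

By the immersion property, this is at least $c|\Delta|$ for small $B$. If the endpoints are only within $a$ of $\Sigma\cap B$, the bound becomes $c|\Delta|-Ca$, because $\tilde U$ and the right side of (4) are Lipschitz.

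**Step 3: induction.** We show that $B$ is good, by downward induction on $\dim\Sigma$. The compact set $B_a=\{\theta\in B:\operatorname{dist}(\theta,\Sigma\cap B)\ge a\}$ meets only strata of larger dimension. It is good by the induction hypothesis and Step 1.

Split a path in $B$ at its first and last visits to the closed $a$-neighborhood of $\Sigma\cap B$, if there are any. The outer pieces are trivial or lie in $B_a$, and Step 2 applies to the middle piece. The defect is thus at least $-Ca-o(1)$ for every $a$, which proves (G1).

For (G2), fix $a$ much smaller than $r$. One of the three pieces has endpoints at least $r/3$ apart, so its defect is bounded away from zero. Apply (G1) to the other two. Hence every compact subset of $\Omega$ is good.

**Step 4: construction.** Let $\mathcal K\subset\Omega$ be a compact neighborhood of $\bar D$, and set

$$
U_\rho(\theta)=\inf\Big\{\tilde U(\varphi_0)+\int F_\rho(\varphi,\dot\varphi)\,dt:\ \varphi\text{ lies in }\mathcal K\text{ and ends at }\theta\Big\}.
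$$

By (G1), $\tilde U-\gamma\le U_\rho\le\tilde U$ for small $\rho$. Appending short segments shows that $U_\rho$ is locally Lipschitz inside $\mathcal K$. It also shows that $q=\nabla U_\rho-p$ satisfies, almost everywhere and for all $w$,

$$
q\cdot w\le\big\|\big(w_i\mathbf 1\{|\partial_iL|\ge\rho,\ w_i\partial_iL>0\}\big)_i\big\| .
$$

Thus $\|q\|_*\le1$, $q_i\partial_iL\ge0$, and $q_i=0$ where $|\partial_iL|<\rho$. Consequently $\|\nabla U_\rho\|_*\le1+\gamma$, and $|\partial_iU_\rho|\ge\nu\rho_1$ where $|\partial_iL|\ge2\rho_1$.

Mollify on a scale over which $\nabla L$ changes by less than $\rho/4$ and $U_\rho$ by less than $\gamma$. Divide by $1+\gamma$ and cut off away from $\bar D$. The result has the required properties, with $\rho/2$ in place of $\rho$. ∎

## C Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

**Staircases.** A *paid leg* is a segment with displacement $\ell\sigma$, where $\ell>0$ and $\sigma$ is a vertex of the unit ball of $\|\cdot\|$. Its price is $\ell$. A *free leg* is a closed axis-parallel segment along which $L$ has strictly negative derivative. A *staircase* is a finite concatenation of legs.

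Let $u(t)$ be the infimum of the prices of staircases from $\varphi_0$ to $\varphi_t$ in the open $\gamma/2$-neighborhood of the trace. A small displacement $\Delta$ can be made at price $\|\Delta\|$, so $u$ is Lipschitz. Moving the strictly downhill coordinates by free legs shows that $u'\le\|\dot\varphi^\uparrow\|$ almost everywhere. Hence some staircase has price at most $S(\varphi)+\gamma/2$.

Choose $r_0<\gamma/4$ and $\rho>0$ so that the derivative in the direction of each free leg is at most $-\rho$ within $2r_0$ of that leg. We make Adam follow the staircase translated by $\theta_0-\varphi_0$, with error $o(1)$.

**Spikes.** Fix $t_1$ with $C_0t_1^{-\alpha}\le1/2$. For $\sigma\in\{-1,0,1\}^d$, a *$(\sigma,t)$-spike* is a step with $-\sigma_i\xi_i\in[t,2t]$ when $\sigma_i\ne0$, and $|\xi_i|\le t_1$ otherwise. For large $t$, its conditional probability is at least $t^{-C}$. It is at least $ct^{-\alpha}$ when $\sigma$ is a vertex of the unit ball.

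**Rounds.** The coordinates that move on the current leg are *active*, and the others are *idle*. A *round* consists of one freezing step followed by $P=\lceil\Lambda^{3/2}\rceil$ slots of $n_1=\lceil\sqrt\Lambda/\delta\rceil$ steps each. Its length is $(1+o(1))\Lambda^2/\delta$.

We require the freezing step to be a $(\sigma',e^{\Lambda^2})$-spike, where $\sigma'$ is the indicator of the idle coordinates. This has probability at least $e^{-C\Lambda^2}$. The events imposed below ensure that the other $|g_k|$ in the round sum to at most $\delta^{-2}$. Three facts follow.

1. An idle coordinate has $G\ge e^{\Lambda^2/3}$ throughout the round. It moves by $O(b)$, by Lemma 5(b).
2. We have $Y\le Ce^{\Lambda^2}$ throughout. By Lemma 5(a), the total motion in one round is $o(1)$.
3. After three rounds of a leg, gradients from before that leg contribute at most $1$ to $\sqrt{v/\delta}$.

By fact 2, the motion in the first three rounds of each leg is negligible. The displacement estimates below concern later rounds.

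**Paid legs.** Let $t=\delta^{-1-\gamma'}$ with $\gamma'>0$ small. In each slot, require a $(\sigma,t)$-spike at one of the first $\lfloor1/\delta\rfloor$ steps. Require also that the sums of $|g_k|$ before and after it in the slot are each at most $2C_1n_1$. The possible positions give disjoint events, because $n_1=o(t)$. By Markov's inequality, the slot has conditional probability at least $c\delta^{-1}t^{-\alpha}$.

Consecutive such spikes are between $n_1/2$ and $2n_1$ steps apart. In an active coordinate, therefore, $G\ge t\delta^{o(1)}$ at all times, and $G=o(t)$ just before a spike. At a spike, $y_{j,i}=-\sigma_i+o(1)$. During the next $n_1/2$ steps $G$ exceeds its value at the spike by at most $O(n_1)$, so $\kappa_{j,i}=1+o(1)$. The other steps contribute $\sum|y_{j,i}|=o(1)$ per slot.

By Lemma 5(b), a round moves $\theta$ by $bP(\sigma+o(1))$. The leg takes $\ell/(bP)+O(1)$ rounds, and its probability is at least

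$$
\exp\big[-(\ell/b)(\alpha-1+\alpha\gamma'+o(1))\Lambda\big].
$$

**Free legs.** Let $i$ be the active coordinate, and fix $\omega\in(1/\alpha,1)$. Over the slots of a round, require

$$
\max|g_k|\le\delta^{-\omega},\qquad\sum|g_k|\le4C_1Pn_1,\qquad\sum X_{k,i}\mathbf 1\{|\partial_iL(\theta_{k-1})|\ge\rho\}\le\log4 .
$$

Here $X_{k,i}$ is from Lemma 6, with parameter $1/4$ in place of $\gamma$. The tail bound, Markov's inequality and Lemma 6 show that these hold together with conditional probability at least $1/3$.

On this event $G_{k,i}\le C\Lambda\delta^{-(1+\omega)/2}$. With $\omega'=(1-\omega)/2$, this gives $\sum1/G_{k-1,i}\ge\delta^{-\omega'}$. The indicators equal one by fact 2. The third condition therefore yields

$$
\sum\min(sy_{k,i},\Lambda^{-2})\ge\tfrac\rho2\delta^{-\omega'}-C\Lambda^2 .
$$

By Lemma 5(b,c), coordinate $i$ moves downhill by at least $cb\delta^{-\omega'}$. We stop once the length of the leg is covered, which takes $O(1+\delta^{\omega'}/b)$ rounds. The idle coordinates move by $o(1)$ in total, and the probability is $e^{-o(1/\varepsilon)}$.

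**Conclusion.** After the last leg, wait for the length of three rounds without imposing any event. The conditional mean of $Y$ at the end is at most $1+2C_1/\delta$, so the final time is relaxed with probability at least $1/2$. On that event the extra motion is $o(1)$, by Lemma 5(a).

The total duration is $O(\sqrt\Lambda/(b\delta))=o(N)$. Multiply the conditional probabilities and take $\gamma'$ small. ∎

### C.2 Proof of Lemma 2

Let $Z_k=1+Y_k/Y_*$. Since $\mathbb E[Y_k\mid\mathcal F_{k-1}]\le(1-\delta/2)Y_{k-1}+C_1$,

$$
\mathbb E[Z_k\mid\mathcal F_{k-1}]\le Z_{k-1}\exp\Big(\frac\delta{16}-\frac\delta4\mathbf 1\{Y_{k-1}>Y_*\}\Big).
$$

Also $Z_0\le2$. Markov's inequality and the maximal inequality for nonnegative supermartingales give an event $E_n$, of probability at least $1-4e^{-\delta n/16}$, on which:

- at least half of the times $0,\dots,n-1$ are relaxed;
- $Z_k\le e^{\delta n}$ for all $k\le n$.

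For $n\ge N$, every window $(0,k]$ with $k\le n$ has $R\le C\delta n$ on $E_n$.

Take $U$ and $\rho$ from Lemma 4. Put $a_{k,i}=|\partial_iU(\theta_{k-1})|\mathbf 1\{k\le\tau\}$ and

$$
\mathcal M_k=\exp\Big(\sum_{j=1}^k\sum_ia_{j,i}X_{j,i}\Big).
$$

Lemma 6 applies whenever $a_{k,i}>0$. In case (J), $\sum_ia_{k,i}\le1$, so $\mathcal M$ is a supermartingale by convexity. In case (I), each $a_{k,i}\le1$, and the same follows from independence and Jensen's inequality.

For $k\le\tau$, summation by parts, Lemma 5(a) and (2) give

$$
\Big|\sum_{j=1}^ka_{j,i}\big(\psi(G_{j,i})-\psi(G_{j-1,i})\big)\Big|\le C\Lambda^3\big(1+(\eta/\delta)R\big)=C\Lambda^3+o(R).
$$

Combine this with Lemma 5(b,c) and $\mu/b=(1-2\gamma)/\varepsilon$. On $E_n$, for $n\ge N$ and $k\le\min(n,\tau)$,

$$
\log\mathcal M_k\ge\frac{1-2\gamma}\varepsilon\big(U(\theta_k)-U(\theta_0)\big)+\frac{\rho\mu}2\sum_{j=1}^k\sum_i\frac{a_{j,i}}{G_{j-1,i}}-o(\delta n). \tag{6}
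$$

For (i), take $x_0=x$. Enlarge $M$ to an integer at least $16h$, and let $n=MN$. Steps have length $o(1)$, so the event in (i) implies $U(\theta_k)-U(\theta_0)\ge h-3\gamma$. By (6) and the maximal inequality, its probability is at most

$$
4e^{-h/\varepsilon}+\exp\big[-\big((1-2\gamma)(h-3\gamma)-o(1)\big)/\varepsilon\big].
$$

Since $\gamma$ is arbitrary, this proves (i).

For (ii), intersect the event with $E_n$. There are then at least $n/5$ relaxed times before $n$ at which $\theta\notin\mathcal B$. At these times $|\nabla U|\ge c$ and $G\le2Y_*$. Hence (6) gives

$$
\log\mathcal M_n\ge c\Lambda\delta n-C/\varepsilon-o(\delta n)\ge\delta n .
$$

This has probability at most $e^{-\delta n}$, which proves (ii). ∎

## D Proofs of Theorems 1 and 3

**Cycles.** Fix a small $\gamma>0$. Choose disjoint closed balls $B_j\subset D$ centered at $\theta_j^*$, of $\|\cdot\|$-diameter at most $\gamma$, and let $\mathcal B=\bigcup B_j$.

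A *cycle* starts at a relaxed time with $\theta\in\mathcal B$. Draw $w$ uniformly from $\{1,\dots,N\}$, independently of everything else. The cycle ends at the first relaxed visit to $\mathcal B$ at least $w$ steps later, or at $\tau$ if that comes first.

By Lemma 2(ii), its length $T$ satisfies, conditionally on the past,

$$
\mathbb P(T>n)\le5e^{-\delta n/16}\quad(n\ge4N),\qquad\mathbb E[T^2]\le CN^2. \tag{7}
$$

For a cycle starting in $B_i$, uniformly in the past,

$$
\mathbb P(\text{it ends in }B_j)=e^{-(V_{ij}+O(\gamma))/\varepsilon},\qquad\mathbb P(\text{it ends at }\tau)=e^{-(V_i+O(\gamma))/\varepsilon}. \tag{8}
$$

The upper bounds follow from (7) and Lemma 2(i), with $x=\theta_i^*$ and $M$ large.

For the lower bounds, apply Lemma 1 to a segment leading to $\theta_i^*$, followed by a nearly optimal path to $\theta_j^*$ or to a point outside $\bar D$. In the first case the path stays in $D$, by Assumption 3. Compactness of $B_i$ makes the estimate uniform. The variable $w$ equals the arrival time with probability $1/N=e^{-o(1/\varepsilon)}$.

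**Proof of Theorem 1.** Let $n_i$ be the expected number of cycles starting in $B_i$. By (8) it is positive and finite. Let $n_{ij}$ be the expected number of these that end in $B_j$, counting the last cycle as ending in the initial ball. Then $n_j=\sum_in_{ij}$.

Thus $(n_i)$ is invariant for the stochastic matrix $p_{ij}=n_{ij}/n_i$. By (8) and Assumption 3, $p_{ij}=e^{-(V_{ij}+O(\gamma))/\varepsilon}$.

The Markov chain tree theorem (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1) applies to any irreducible finite chain. It states that the invariant weight of $j$ is proportional to the sum, over spanning trees directed toward $j$, of the products of the transition probabilities along their edges. With $\bar n=\sum_jn_j$, it gives

$$
n_j=\bar n\,e^{-(W_j+O(\gamma))/\varepsilon}. \tag{9}
$$

Exactly one cycle ends at $\tau$, so $1=\sum_jn_je^{-(V_j+O(\gamma))/\varepsilon}$. Hence $\bar n=e^{(V_0+O(\gamma))/\varepsilon}$. By (7), $\bar n\le\mathbb E[\tau]\le CN\bar n$. Letting $\gamma\to0$ gives $\varepsilon\log\mathbb E[\tau]\to V_0$. ∎

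**Proof of Theorem 3.** Suppose $\theta_j^*$ is not a local minimum. Since it is nondegenerate, a gradient flow line leaves it. This line has zero steepness and cannot reach $\partial D$, because $V_j>0$. It therefore converges to a critical point of lower loss. Repeating the argument, we find a local minimum $\theta_l^*$ with $V_{jl}=0$.

In an optimal tree directed toward $j$, delete the edge leaving $l$ and add the edge $j\to l$. The result is a tree directed toward $l$. The deleted edge has positive weight by Lemma 3, so $W_j>W_l\ge0$. This proves the first claim.

By (7) and (9), cycles starting in a ball with $W_j>0$ have total expected length at most $CN\bar n\,e^{-(W_j-O(\gamma))/\varepsilon}$.

If $W_j=0$, then $h=\inf_{\theta\notin\mathcal U}V(\theta_j^*,\theta)>0$ by Lemma 3, where we may assume $\mathcal U\subset D$. By Lemma 2(i) and (7), a cycle from $B_j$ leaves $\mathcal U$ with probability at most $e^{-(h-O(\gamma))/\varepsilon}$. By Cauchy–Schwarz, its expected time outside $\mathcal U$ is at most $CNe^{-(h-O(\gamma))/(2\varepsilon)}$. Sum over cycles, take $\gamma$ small, and use $\bar n\le\mathbb E[\tau]$. This proves the second claim.

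Finally, let $d=1$. A path from $x$ to $y$ crosses every intermediate point in the direction of $y$, so $V(x,y)$ is the uphill length of the segment. Hence $V_{ij}-V_{ji}=\Phi(\theta_j^*)-\Phi(\theta_i^*)$. Reversing the branch from $j$ to $i$ is a bijection between trees directed toward $i$ and trees directed toward $j$. It changes the weight by $\Phi(\theta_j^*)-\Phi(\theta_i^*)$. Therefore $W_j-W_i=\Phi(\theta_j^*)-\Phi(\theta_i^*)$, which proves the last claim. ∎
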